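# Finite-Valued Nonspreading Mappings without the Endpoint Condition: Rigidity of Fixed Points and a Hybrid Proximal Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be a nonspreading multivalued self-mapping, with finite values, of a closed convex subset $C$ of a Hilbert space. We do not assume that $Tp=\{p\}$ at fixed points. We prove that a nonempty $\mathrm{Fix}(T)$ is a finite union of isometric copies of one closed convex set, and that $T$ sends each fixed point to the set of its copies. We then seek a fixed point of $T$ that is also a zero of the sum of a maximal monotone operator and an inverse strongly monotone operator. Suppose that such a point exists, that $\operatorname{diam}C\le1$, and that each value of $T$ has at most $m$ points. We construct a deterministic hybrid algorithm that converges strongly to a solution and reaches residual $\varepsilon$ within $(2/\varepsilon)^{c^m}$ evaluations, where $c$ is a large absolute constant. For fixed $m$ this bound is polynomial and independent of the dimension, although the solution set may be nonconvex. No such bound holds for quasi-nonexpansive mappings with at most three values.

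## 1. Introduction

Many problems of convex optimization in a Hilbert space $H$ can be written as
$$0\in Ax+Bx, \tag{1}$$
where $A$ is maximal monotone and $B$ is inverse strongly monotone. The forward-backward method, which goes back to Lions and Mercier [1] and Passty [2], solves (1) by iterating $S=J_r^A(I-rB)$, where $J_r^A=(I+rA)^{-1}$. In general it converges only weakly. In 2008, Takahashi, Takeuchi, and Kubota [3] obtained strong convergence for nonexpansive mappings by projecting a fixed anchor onto a shrinking sequence of convex sets; see also [4].

In the same year, Kohsaka and Takahashi [5] introduced nonspreading mappings. In 2016, Suantai et al. [6] studied the multivalued version
$$2\mathscr H(Tx,Ty)^2\le d(x,Ty)^2+d(y,Tx)^2,\qquad x,y\in C, \tag{2}$$
where $\mathscr H$ is the Hausdorff metric. In 2018, Kaewyong et al. [7] looked for a point of $\Theta=\mathrm{Fix}(T)\cap(A+B)^{-1}(0)$ with the scheme
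$$\begin{aligned}
&y_n\in a_nx_n+(1-a_n)TJ^A_{r_n}(I-r_nB)x_n,\\
&D_{n+1}=\{x\in D_n:\|y_n-x\|\le\|x_n-x\|\},\\
&x_{n+1}=P_{D_{n+1}}x_0 .
\end{aligned}\tag{3}$$
Their proof of strong convergence uses the *endpoint condition*, or Condition (I): $Tp=\{p\}$ for every $p\in\mathrm{Fix}(T)$. A common substitute is to assume that the nearest-point mapping associated with $T$ is nonexpansive [8]. Either hypothesis gives $T$ a quasi-nonexpansive selection with the same fixed points, so the problem becomes convex and essentially single-valued. This leaves two questions about (2) itself. What does $\mathrm{Fix}(T)$ look like, and can a point of $\Theta$ be approximated at polynomial cost?

For operators given as finite unions of single-valued ones, Tam [9] and Dao and Tam [10] proved local convergence, and global convergence is known under further assumptions [9, 11, 12]. A mapping satisfying (2) comes with no such representation and may be discontinuous. The complexity of finding fixed points of set-valued contractions is studied in [13].

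In this paper, we answer the first question for finite-valued mappings (Theorem 6). The fixed point set consists of $k$ congruent convex pieces, and Condition (I) is exactly the case $k=1$. We answer the second question affirmatively when $C$ is bounded and the values have at most a fixed number of points (Theorems 7 and 8). No error bound, continuity, or special starting point is required. To our knowledge, both results are new. Section 4 shows that the first fails for nonexpansive mappings and the second fails for quasi-nonexpansive mappings.

Several ingredients have precedents. Lifting shortest paths between equidistant sets is standard for submetries [14]. Cavagnari, Savaré, and Sodini [15] pass from short to long displacements of finite configurations in Wasserstein space. Our two-index estimates are in the style of Kobayashi [16]. Kurokawa and Takahashi [17] combined orbit means with Halpern's iteration [18] for single-valued nonspreading mappings.

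## 2. Preliminaries

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. The operator $A$ is maximal monotone with domain in $C$, the operator $B:C\to H$ is $\alpha$-inverse strongly monotone, and $r\in(0,2\alpha)$. Then $S=J_r^A(I-rB):C\to C$ is nonexpansive, $\mathrm{Fix}(S)=(A+B)^{-1}(0)$ is closed and convex, and $I-S$ is demiclosed at zero. We will use the identity
$$\|w-(1-s)a-sb\|^2=(1-s)\|w-a\|^2+s\|w-b\|^2-s(1-s)\|a-b\|^2. \tag{4}$$

In Sections 2 and 3, $T$ assigns to each $x\in C$ a nonempty finite subset of $C$ and satisfies (2). Put $d_T(x)=d(x,Tx)$. A value $L$ of $T$ is called a *$\delta$-leaf* if
$$\mathscr H(Ty,L)\le d(y,L)+\delta\qquad\text{for all }y\in C. \tag{5}$$
A *leaf* is a $0$-leaf. For $f\in C^k$ we write $[f]=\{f_1,\dots,f_k\}$. All constants implied by $O(\cdot)$ are absolute.

**Lemma 1.** *The following statements hold.*

(i) *$Tx$ is a $3d_T(x)$-leaf.*

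(ii) *If $L$ is a $\delta$-leaf, then $d_T(y)\le2d(y,L)+\delta$.*

(iii) *If $L,M$ are $\delta$-leaves, $a\in L$, and $b\in M$, then $\|a-b\|\ge\mathscr H(L,M)-2\delta$.*

(iv) (see [6]) *If $x_n\rightharpoonup v$ in $C$ and $d_T(x_n)\to0$, then $v\in Tv$.*

*Proof.* Let $h=\mathscr H(Tx,Ty)$. Substituting $d(x,Ty)\le d_T(x)+h$ in (2) gives $(h-d_T(x))^2\le d(y,Tx)^2+2d_T(x)^2$, which proves (i). Part (ii) follows from the triangle inequality. Part (iii) follows from $\mathscr H(L,M)\le\mathscr H(L,Tb)+\mathscr H(Tb,M)$.

For (iv), part (i) gives $d(x_n,Tv)\le\|x_n-v\|+5d_T(x_n)$. Along a subsequence, a single $z\in Tv$ therefore satisfies $\|x_n-z\|\le\|x_n-v\|+o(1)$. Since $\|x_n-z\|^2=\|x_n-v\|^2+\|v-z\|^2+o(1)$, we get $z=v$. □

*Remark 2.* The leaves are exactly the values of $T$ at its fixed points, and $Ty=L$ for every point $y$ of a leaf $L$. If $f^j\to f$ in $C^k$ and each $[f^j]$ is a leaf, then (5) gives $Tf_1=[f]$, so $[f]$ is a leaf.

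Fix a rule that selects one point from each value of $T$. It gives every $x\in C$ an *orbit* $x_0=x$, $x_{j+1}\in X_j:=Tx_j$. By (5),
$$\mathscr H(X_j,L)\le d(x,L)+(j+1)\delta\qquad\text{for every }\delta\text{-leaf }L. \tag{6}$$
For $0<\tau<1$, let $n$ be a random integer with $\mathbb P(n=j)=\tau(1-\tau)^j$, $j\ge0$. Expectations are only a notation for weighted sums. For bounded $f$ we have
$$\mathbb Ef(n)=\tau f(0)+(1-\tau)\mathbb Ef(n+1),\qquad \mathbb E\,\tau^2(n+1)^2\le2. \tag{7}$$

**Lemma 3.** *Suppose that $x_0$ and all $X_j$ lie in a set of diameter at most $1$. Then $\mathbb E\,d_T(x_n)^2\le5\sqrt\tau$. In particular, if $0<\beta\le1/90$, then $3d_T(x_j)\le\beta$ for some $j\le\beta^{-7}$.*

*Proof.* Put $E_k=\mathbb E\mathscr H(X_n,X_{n+k})^2$. For $k\ge1$, (2) gives
$$2\mathscr H(X_{n+1},X_{n+k+1})^2\le\mathscr H(X_n,X_{n+k+1})^2+\mathscr H(X_{n+1},X_{n+k})^2 .$$
By (7), shifting $n$ by one changes each of these expectations by at most $\tau$. Thus $2E_k\le E_{k+1}+E_{k-1}+3\tau$. Since $E_0=0$, we obtain $1\ge E_k\ge kE_1-\frac32k^2\tau$. Taking $k=\lceil\tau^{-1/2}\rceil$ gives $E_1\le4\sqrt\tau$. The first assertion follows from $d_T(x_{n+1})\le\mathscr H(X_n,X_{n+1})$.

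For the second, take $\tau=\beta^6$. Then $\mathbb P(n\le\beta^{-7})\ge1/2$, so $d_T(x_j)^2\le10\beta^3$ for some $j\le\beta^{-7}$. □

**Lemma 4.** *Let $\operatorname{diam}C\le1$, $0<\beta\le1/90$, and $s\in[0,1]$. Let $L,M$ be $\beta^{10}$-leaves and put $\Delta=\mathscr H(L,M)$. With at most $2\beta^{-7}$ evaluations of $T$ one can find a $\beta$-leaf $N=N(L,M,s,\beta)$ such that*
$$\mathscr H(L,N)\le s\Delta+\beta^2,\qquad\mathscr H(N,M)\le(1-s)\Delta+\beta^2. \tag{8}$$
*Call $(a,w,b)\in L\times N\times M$ a link if $\|a-w\|\le s\Delta+\beta^2$ and $\|w-b\|\le(1-s)\Delta+\beta^2$. Every point of $L$, $N$, and $M$ occurs in a link, and any two links $(a,w,b)$, $(a',w',b')$ satisfy:*

(i) *$\|a-b\|=\Delta+O(\beta^2)$; moreover $\|a-b\|$, $\|a-w\|$, $\|b-w\|$ exceed $d(b,L)$, $d(a,N)$, $d(b,N)$, respectively, by $O(\beta^2)$;*

(ii) *$\|w-(1-s)a-sb\|=O(\beta)$;*

(iii) *$\|w-w'\|\ge\max\{(1-s)\|a-a'\|,\ s\|b-b'\|\}-O(\beta)$.*

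*Proof.* Choose $a\in L$ and $b\in M$ with $\|a-b\|\le\Delta$. Follow the orbit of $(1-s)a+sb$ until $3d_T(x_j)\le\beta$, and put $N=X_j$. Lemmas 1 and 3 and (6) give the first assertion, and (8) gives the existence of links.

By Lemma 1(iii), all distances between points of $L$ and points of $M$ are at least $\Delta-2\beta^{10}$. Together with (8), this gives (i), and then (4) gives (ii). Finally,
$$2\langle a-a',b-b'\rangle=\|a-b'\|^2+\|a'-b\|^2-\|a-b\|^2-\|a'-b'\|^2\ge-O(\beta^2). \tag{9}$$
Expanding $\|(1-s)(a-a')+s(b-b')\|^2$ and using (ii) proves (iii). □

**Lemma 5** (Tietze [19]). *A closed connected subset $K$ of a Euclidean space is convex if each of its points has a neighborhood whose intersection with $K$ is convex.*

## 3. Main Results

**Theorem 6.** *Let $T$ be a finite-valued mapping on $C$ satisfying (2), with $\mathrm{Fix}(T)\ne\emptyset$. Then $k=\max\{|Tp|:p\in\mathrm{Fix}(T)\}$ exists. There are a closed convex set $F$ and affine isometries $U_1,\dots,U_k:F\to C$ such that*
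$$\mathrm{Fix}(T)=\bigcup_{i=1}^kU_i(F),\qquad T(U_ix)=\{U_1x,\dots,U_kx\}\quad(x\in F,\ 1\le i\le k).$$
*In particular, $\Theta$ is a union of at most $k$ closed convex sets.*

*Proof.* We divide the proof into four steps.

*Step I. There are leaves between any two leaves.* Let $L\ne M$ be leaves, $\Delta=\mathscr H(L,M)$, and $0<s<1$. By Lemma 1(iii), $\|a-b\|\ge\Delta$ on $L\times M$. Call $(a,b)$ an *edge* if equality holds, and call $(1-s)a+sb$ its *$s$-point*. The identity in (9) gives $\langle a-a',b-b'\rangle\ge0$ for any two edges. Hence distinct edges have distinct $s$-points.

The set $\{y\in C:d(y,L)\le s\Delta,\ d(y,M)\le(1-s)\Delta\}$ is the set of $s$-points, so it is finite and nonempty. By (5), it contains $Ty$ whenever it contains $y$. By Lemma 3, after rescaling, it contains a fixed point $y$. The leaf $N=Ty$ consists of $s$-points and satisfies (8) with $\beta=0$. Thus every point of $L$ or $M$ is an end of an edge whose $s$-point lies in $N$. In particular, $|N|\ge\max\{|L|,|M|\}$.

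*Step II. There is a largest leaf.* Otherwise, Step I with small $s$ produces leaves $G_j$ with
$$|G_j|>j,\qquad \mathscr H(G_j,G_{j+1})\le4^{-j}\min_{i\le j}s_i,$$
where $s_i$ is the least distance between distinct points of $G_i$. Successive nearest points $p_j\in G_j$ converge to some $p\in C$, and $\mathscr H(Tp,G_j)\le\|p-p_j\|\le s_j/3$. Hence $|Tp|>j$ for all $j$, which is impossible. Fix a leaf $G=[g]$, $g\in C^k$, of maximal cardinality $k$.

*Step III. Every leaf $L$ equals $[f]$ for some $f\in C^k$ such that $\|f_i-g_i\|=d(f_i,G)$ for all $i$ and $[(1-s)g+sf]$ is a leaf for all $s\in[0,1]$.*

Assume $\Delta=\mathscr H(G,L)>0$. Repeated bisection by Step I gives leaves $N_s$, for dyadic $s$, with $N_0=G$, $N_1=L$, and $\mathscr H(N_s,N_{s'})\le|s-s'|\Delta$. At most $k$ edges between $G$ and $L$ have their midpoint in $N_{1/2}$, and each $g_i$ is an end of one of them. These edges are therefore $(g_i,f_i)$, $1\le i\le k$, for some $f$.

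Fix $j\ge1$. By taking nearest points in both directions, any point of any $N_{l/2^j}$ extends to a chain through all these leaves, with steps of length at most $2^{-j}\Delta$. Such a chain subdivides an edge into equal parts, and this edge has its midpoint in $N_{1/2}$. So it is one of the $(g_i,f_i)$, and starting from $g_i$ gives the $i$th one. Hence $N_s=[(1-s)g+sf]$ for dyadic $s$. Remark 2 covers the remaining $s$.

*Step IV. Convexity.* Let $V_i=\{x:\|x-g_i\|<\|x-g_j\|\text{ for all }j\ne i\}$ and
$$K=\{f\in V_1\times\dots\times V_k:[f]\text{ is a leaf}\}.$$
By Remark 2, $K$ is relatively closed in the convex set $\prod V_i$. If $f\in K$ and $f\ne g$, the edges between $G$ and $[f]$ are exactly the pairs $(g_i,f_i)$. By Step I, the segment from $g$ to $f$ lies in $K$.

Likewise, if distinct $f',f''\in K$ are close enough to a given $f\in K$, the edges between $[f']$ and $[f'']$ are exactly the pairs $(f_i',f_i'')$. Thus $\|f_i'-f_i''\|$ is independent of $i$, and the segment from $f'$ to $f''$ lies in $K$.

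For arbitrary $f',f''\in K$, Lemma 5 now applies to $K\cap\operatorname{conv}\{g,f',f''\}$. Therefore $K$ is convex. Contracting $f'$ and $f''$ towards $g$ shows that $\|f_i'-f_i''\|$ is independent of $i$ for all pairs in $K$, and hence in $\overline K$. By Remark 2 and Step III, the leaves are exactly the sets $[f]$ with $f\in\overline K$. Put $F=\{f_1:f\in\overline K\}$ and $U_if_1=f_i$. The set $F$ is closed and convex because $f\mapsto f_1$ is an affine similarity on $\overline K$. This completes the proof. □

Theorem 6 suggests running one shrinking projection method in each cell $V_i$. However, a largest leaf is not known, and approximate fixed points need not be close to exact ones. The following procedure works with approximate leaves at several scales.

Assume that $\operatorname{diam}C\le1$, which is a normalization for bounded $C$, and that $|Tx|\le m$ for all $x$. An evaluation of $T$ returns the whole set $Tx$. An evaluation of $S$ uses $B$ and $J_r^A$ once each. As in (3), we may project onto the intersection of $C$ with finitely many half-spaces, or detect that it is empty.

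*Parameters.* Let $0<\varepsilon\le1$, let $Q=10^7$, and let $c_0>0$ be a sufficiently small absolute constant. Put
$$\rho_1=c_0\varepsilon^2,\qquad\rho_i=\rho_1^{Q^{i-1}},\qquad\delta_i=\rho_1^{Q^{4m-i}}\qquad(1\le i\le2m).$$
In round $i\le2m-1$ we write $\rho=\rho_i$, and each term of the list
$$\rho,\ \theta,\ \ell,\ t,\ \eta,\ \kappa,\ \zeta,\ \sigma \tag{10}$$
is the tenth power of the preceding one. Thus $\sigma=\rho_{i+1}$. We also write $\omega=\delta_{i+1}$ and $\tau=\omega^{100}$. Then $\omega\le\sigma^Q$ and $\delta_i=\omega^Q$.

*Averages.* For the orbit of $x$, let $\xi_j$ be a point of $X_j$ nearest to $x$. With $\hat n=\min\{n,\lceil\tau^{-2}\rceil\}$, put
$$Rx=\mathbb E\,\xi_{\hat n},\qquad e(x)=\big(\mathbb E\|\xi_{\hat n}-x\|^2\big)^{1/2}. \tag{11}$$
Then $Rx\in C$ and $\|x-Rx\|\le e(x)$. Call $X_j$ *accurate* if $j\le\lceil\tau^{-2}\rceil$ and $3d_T(x_j)\le\omega^{10}$. An accurate value is an $\omega^{10}$-leaf. For $\gamma\in C$ and $J=\lceil1/\zeta\rceil$, define
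$$z_0=\gamma,\qquad\psi_j=\gamma-Rz_j,\qquad z_{j+1}=Rz_j+t\psi_j,\qquad\psi(\gamma)=\frac1J\sum_{j<J}\psi_j. \tag{12}$$

*Cells.* A set is *$h$-separated* if its distinct points are at least $h$ apart. Let $\nu_h(L)$ be the largest size of an $h$-separated subset of $L$. For a finite set $\Gamma\subset C$ and $g\in\Gamma$, put
$$\mu_g(x)=\min\big(\{1\}\cup\{\|x-g'\|^2-\|x-g\|^2:g'\in\Gamma,\ g'\ne g\}\big).$$
This function is concave and $2$-Lipschitz. If $\Gamma$ is $h$-separated with $h\le1$, then $\mu_g(g)\ge h^2$.

**Procedure $\mathrm{Search}(u,\varepsilon)$, for $u\in C$.** Find a $\delta_1$-leaf $G$ by Lemma 3, and let $\Gamma$ consist of one point of $G$. Perform rounds $i=1,\dots,2m-1$. Round $i$ starts with a $\delta_i$-leaf $G$ and a $\rho_i$-separated set $\Gamma\subset G$.

For each $g\in\Gamma$ make one *run*. Start with $D=\{w\in C:\mu_g(w)\ge\rho^3/2\}$. While $D\ne\emptyset$, put $x=P_Du$ and do the following.

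(a) If $\|x-Sx\|>\varepsilon$, put $\psi=x-Sx$.

(b) Otherwise, visit in order the points $y=g+s(x-g)$, where $s=j/\lceil1/\kappa\rceil$ runs from $0$ to $1$. At each one compute $e(y)$ and $\psi(y)$. Stop at the first $y$ with $e(y)>\kappa$ and put $\psi=\psi(y)$. If there is no such $y$, save $x$ as a *candidate* and end the run.

(c) Replace $D$ by $\{w\in D:\langle\psi,x-w\rangle\ge\kappa^3\}$.

For every accurate value $X$ met while computing $R$ during the round, also compute $N(G,X,1-\theta,\omega)$. At the end of the round, choose among $G$ and these $\omega$-leaves one that maximizes $\nu_\sigma$. It becomes the new $G$, and a largest $\sigma$-separated subset of it becomes the new $\Gamma$.

After the last round, return the candidate nearest to $u$.

**Theorem 7.** *Let $\operatorname{diam}C\le1$, let $T$ satisfy (2) with $|Tx|\le m$ for all $x\in C$, and let $\Theta\ne\emptyset$. For $u\in C$ and $0<\varepsilon\le1$, the procedure returns a point $x\in C$ with*
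$$d(x,Tx)\le\varepsilon,\qquad\|x-Sx\|\le\varepsilon,\qquad\|x-u\|\le d(u,\Theta)+\varepsilon. \tag{13}$$
*It uses at most $(2/\varepsilon)^{c^m}$ evaluations of $T$ and $S$ and projections, where $c$ is an absolute constant.*

*Proof.* We divide the proof into eight steps. All comparisons between the parameters hold once $c_0$ is small enough, independently of $m$, $i$, and $\varepsilon$.

*Step I. The cost.* Since $\|\psi\|\le1$, successive points $x$ in a run are at least $\kappa^3$ apart. By the projection inequality, $\|x-u\|^2$ increases by at least $\kappa^6$ in each pass. So a run has at most $2\kappa^{-6}$ passes. A pass costs $O(\kappa^{-1}\zeta^{-1}\tau^{-2}\omega^{-7})$, and hence a run costs at most $\omega^{-300}$. The total is at most
$$2\delta_1^{-7}+2m^2\delta_2^{-300}\le\delta_1^{-9}\le(c_0\varepsilon^2)^{-Q^{4m}},$$
which has the stated form.

*Step II. Estimates for $e$.* By Lemma 3 and Markov's inequality, $X_n$ fails to be accurate with probability at most $\omega$. Markov's inequality applied to (11) then shows that
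$$\text{some accurate }X_j\text{ satisfies }d(x,X_j)\le2e(x). \tag{14}$$
We will show that, for all $x,y\in C$ and every $\omega^{1000}$-leaf $L$,
$$e(y)\le7e(x)+2\|x-y\|+\sigma,\qquad e(y)\le2d(y,L)+\sigma. \tag{15}$$

Replacing $\hat n$ by $n$ in (11) changes $R$ and $e$ by at most $\tau$. In the rest of this step and in the next we make this replacement; the error terms absorb the difference. The second estimate in (15) follows from (6) and (7).

Let $Y_j$ be the values along the orbit of $y$. By (7), every finite nonempty $Y\subset C$ satisfies
$$\mathbb E\,d(x_n,Y)^2\le\tau\,d(x,Y)^2+(1-\tau)\,\mathbb E\mathscr H(X_n,Y)^2. \tag{16}$$
Write $e=e(x)$, $f_j=(\mathbb E\mathscr H(X_n,Y_j)^2)^{1/2}$, and $f_{-1}=(\mathbb E\,d(y,X_n)^2)^{1/2}\le e+\|x-y\|$. We have $d(x,Y_j)\le e+f_j$. Thus (2) and (16) give
$$f_j^2\le f_{j-1}^2+\tau(e^2+2ef_j),$$
whence $f_j\le\max\{e,f_{j-1}\}+3\tau e$. It follows that
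$$d(y,Y_j)\le2\|x-y\|+\big(2+3\tau(j+1)\big)e(x). \tag{17}$$
Taking the root mean square and using (7) proves the first estimate in (15).

*Step III. The mapping $R$ is locally almost nonspreading.* Let $h\in\{\ell,\rho^4\}$. Call $x$ *$h$-simple* if, for every accurate $X_j$ in its orbit, the points of $X_j$ within $10h$ of $x$ form a set of diameter at most $\zeta$. Suppose that $x$ is $h$-simple, $\|x-y\|\le2h$, and $e(x),e(y)\le\rho\ell$. We will show that
$$2\|Rx-Ry\|^2\le\|x-Ry\|^2+\|y-Rx\|^2+O(\zeta), \tag{18}$$
$$e(x)^2\le2\|x-Rx\|^2+O(\zeta). \tag{19}$$

Let $n'$ be an independent copy of $n$. Let $\xi\in X_n$ and $\xi'\in Y_{n'}$ be the chosen points nearest to $x$ and $y$. Applying (2), and (16) to both orbits, gives
$$2\,\mathbb E\mathscr H(X_n,Y_{n'})^2\le\mathbb E\|x-\xi'\|^2+\mathbb E\|y-\xi\|^2. \tag{20}$$
Outside an event of probability at most $\omega+4\exp(-1/(10\rho))\le\zeta$, the value $X_n$ is accurate and both $\tau(n+1)$ and $\tau(n'+1)$ are at most $1/(10\rho)$. Then (17), applied to the pairs $(x,x)$ and $(y,y)$, gives $\|\xi-x\|\le\ell$ and $\|\xi'-y\|\le\ell$. The point of $X_n$ nearest to $\xi'$ is thus within $7h$ of $x$, and hence within $\zeta$ of $\xi$. So $\|\xi-\xi'\|\le\mathscr H(X_n,Y_{n'})+\zeta$.

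We may therefore replace the left side of (20) by $2\,\mathbb E\|\xi-\xi'\|^2-O(\zeta)$. If $V,V'$ are the variances of $\xi,\xi'$, this reads
$$2\|Rx-Ry\|^2+V+V'\le\|x-Ry\|^2+\|y-Rx\|^2+O(\zeta).$$
This proves (18). Taking $y=x$ and using $V=e(x)^2-\|x-Rx\|^2$ proves (19).

*Step IV. The iteration (12) stays near its anchor.* Call $\gamma$ *$h$-regular* if $e(\gamma)\le\eta$ and every $z_j$, $j<J$, that lies within $\ell^2$ of $\gamma$ is $h$-simple. Let $\varphi(\gamma)$ be the root mean square of $\|\psi_j\|$ over $j<J$.

Suppose that $\gamma$ is $h$-regular. If $\|z_j-\gamma\|\le\ell^2$, then $e(z_j)\le\rho\ell$ by (15), so (18) applies to the pair $(\gamma,z_j)$. The computation in Lemma 1(i) gives
$$\|\psi_j\|\le\|z_j-\gamma\|+5e(\gamma)+O(\sqrt\zeta).$$
Since $\|z_{j+1}-\gamma\|=(1-t)\|\psi_j\|$, induction yields
$$\max\{\|\psi_j\|,\|z_j-\gamma\|\}\le\frac{5e(\gamma)+O(\sqrt\zeta)}{t}\le\ell^2. \tag{21}$$
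Thus all the $z_j$, $j<J$, are $h$-simple and satisfy $e(z_j)\le\rho\ell$. By (15) and (19), $e(\gamma)=O(\|z_j-\gamma\|+\|\psi_j\|+\sqrt\zeta)$. Averaging over $j$ gives
$$e(\gamma)=O\big(\varphi(\gamma)+\sqrt\zeta\big). \tag{22}$$

*Step V. From short segments to long ones.* Let $y,v\in C$ with $e(v)\le\zeta$. Let $0=\lambda_0<\dots<\lambda_I=1$ have gaps $d_i=\lambda_{i+1}-\lambda_i\ge\ell/2$, and put $\gamma_i=(1-\lambda_i)y+\lambda_iv$. Suppose that for each $i<I$ the point $\gamma_i$ is $h_i$-regular, where $h_i\in\{\ell,\rho^4\}$ and $\|\gamma_i-\gamma_{i+1}\|\le h_i$. We will show that
$$\max_{i<I}e(\gamma_i)^2\le c_1\big(\langle\psi(y),y-v\rangle+\sqrt\zeta\big) \tag{23}$$
with an absolute constant $c_1>0$.

For $i<I$, choose independently and uniformly one of the $J$ pairs $(z_j,\psi_j)$ generated by (12) from $\gamma_i$, and call it $(z^i,\psi^i)$. Put $z^I=v$ and $\psi^I=v-Rv$. In all cases $Rz^i=\gamma_i-\psi^i$, and
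$$\mathbb E\|z^i-w\|^2=\mathbb E\|Rz^i+t\psi^i-w\|^2+O(\zeta)\qquad(w\in C). \tag{24}$$
For $i<I$ this follows by shifting $j$. For $i=I$ it follows from $\|\psi^I\|\le\zeta$.

Put $\varphi_i=(\mathbb E\|\psi^i\|^2)^{1/2}$ and $\Phi=\max_i\varphi_i$. By Step IV, (18) applies to $(z^i,z^{i+1})$. Taking expectations, and using independence and (24), we obtain
$$0\le2t\,\mathbb E\langle\psi^i-\psi^{i+1},Rz^i-Rz^{i+1}\rangle+2t^2\Phi^2+O(\zeta).$$
Since $Rz^i-Rz^{i+1}=d_i(y-v)-(\psi^i-\psi^{i+1})$, it follows that
$$(\varphi_i-\varphi_{i+1})^2\le\mathbb E\|\psi^i-\psi^{i+1}\|^2\le d_i\langle\mathbb E\psi^i-\mathbb E\psi^{i+1},y-v\rangle+t\Phi^2+O(\zeta/t).$$
Divide by $d_i$ and sum. The inner products telescope, $\sum d_i=1$, and $\sum1/d_i\le4\ell^{-2}$. By the Cauchy–Schwarz inequality,
$$(\Phi-\varphi_I)^2\le\langle\psi(y),y-v\rangle+4t\ell^{-2}\Phi^2+O\big(\zeta/(t\ell^2)\big).$$
By (10) and $\varphi_I\le\zeta$, we get $\Phi^2\le2\langle\psi(y),y-v\rangle+\sqrt\zeta$. Now (22) gives (23).

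*Step VI. A counting argument that yields simple points.* In this step, let $G$ be any $\omega^{10}$-leaf with an $h$-separated subset $\Gamma$, where $\theta^2\le h\le1$ and $\nu_\sigma(G)\le|\Gamma|$. Then every point of $G$ is within $\sigma$ of $\Gamma$.

Consider a link $(a,w,b)$ of some $N(G,L,s,\beta)$ with $\beta\le\omega$. Say that it *belongs to* $g\in\Gamma$ if $\|a-g\|\le\sigma$. In that case Lemma 4(i) gives
$$\mu_g(b)\ge-O(\sigma). \tag{25}$$
Conversely, if $\mu_g(b)\ge\zeta$, then (25) fails for every other point of $\Gamma$, so the link belongs to $g$.

Now let $L$ be an $\omega^{10}$-leaf, let $N=N(G,L,1-\theta,\omega)$, and assume $\nu_\sigma(N)\le|\Gamma|$. Fix $g\in\Gamma$ and write $x^\theta=g+(1-\theta)(x-g)$. We claim the following.

(A) The set $\{b\in L:\mu_g(b)\ge\zeta\}$ has diameter at most $\zeta$.

(B) If $b$ is in this set, $G^*$ is an $\omega$-leaf, and $g^*\in G^*$ satisfies $\|g^*-g\|\le\theta h^2/4$, then $\|b^\theta-g^*\|\le d(b^\theta,G^*)+O(\sigma)$.

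Take two links belonging to $g$, with middle points $w,w'$, and one link starting at each other point of $\Gamma$. By Lemma 4(iii), the middle points of links belonging to different points of $\Gamma$ are at least $\theta h-O(\sigma)\ge\sigma$ apart. Since $\nu_\sigma(N)\le|\Gamma|$, we must have $\|w-w'\|<\sigma$. By Lemma 4(iii) again, the last points of the two links are $O(\sigma)$ apart. This proves (A).

For (B), let $w$ be the middle point of a link ending at $b$, so that $\|w-b^\theta\|=O(\sigma)$. Let $w'$ be a point of $N$ nearest to $g^*$. Suppose that a link through $w'$ belongs to $g'\ne g$. Lemma 4(ii), (25), and concavity give $\mu_{g'}(w')\ge\theta h^2-O(\sigma)$. Both $\|w'-g'\|$ and $\|w-g\|$ equal $(1-\theta)\mathscr H(G,L)+O(\sigma)$. Hence
$$\|w'-g\|^2-\|w-g\|^2\ge\theta h^2-O(\sigma).$$
Replacing $g$ by $g^*$ changes the left side by at most $\theta h^2/2$, which contradicts the choice of $w'$. So the link belongs to $g$, and $\|w-w'\|<\sigma$. By Lemma 1(iii),
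$$\|w-g^*\|\le\sigma+\mathscr H(N,G^*)\le d(w,G^*)+O(\sigma).$$
This proves (B).

*Step VII. A good round and a target point.* Consider the size of $\Gamma$ after $i-1$ rounds, and the maximum of $\nu_{\rho_i}$ over all $\delta_i$-leaves. Both numbers are nondecreasing in $i\in\{1,\dots,2m\}$ and lie in $\{1,\dots,m\}$. So there is a round $i$ across which neither changes. Fix this round, with its $G$ and $\Gamma$, and let $\nu$ be the second number. Then:

- $\nu_\sigma\le|\Gamma|$ for $G$ and for every $N(G,X,1-\theta,\omega)$ computed in the round;
- $\nu_\sigma\le\nu$ for every $\omega$-leaf, while $\nu_\rho(W)=\nu$ for some $\delta_i$-leaf $W$.

Fix any $p\in\Theta$. The following objects are used only in the analysis:
$$M'=N(Tp,W,\rho,\omega^{10^5}),\qquad M=N(G,M',1-\rho,\omega^{10^4}),\qquad M_s=N(G,M,s,\omega^{10^3}).$$
By Lemma 4(iii), $M$ has a $\rho^2/2$-separated subset of size $\nu$. Choose $p'\in M'$ with $\|p'-p\|\le2\rho$ and a link $(a,q,p')\in G\times M\times M'$. Let $g\in\Gamma$ be the point to which it belongs. By Lemma 4(ii) and (25),
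$$\|q-p\|\le4\rho,\qquad\mu_g(q)\ge\rho^3-O(\sigma). \tag{26}$$
Put $q_s=g+s(q-g)$. A link in $G\times M_s\times M$ ending at $q$ belongs to $g$, so its middle point is within $O(\sigma)$ of $q_s$. By (15),
$$e(q_s)\le\zeta\qquad(0\le s\le1). \tag{27}$$

Let $s_*=\rho^{13}$ and $G^*=M_{s_*}$. By Lemma 4(iii), $G^*$ has a $\theta^2$-separated subset $\Gamma^*$ of size $\nu$. Hence Step VI applies to $(G^*,\Gamma^*)$ and *every* $\omega^{10}$-leaf $L$.

Take a link in $G\times G^*\times M$ ending at $q$, and choose $g^*\in\Gamma^*$ within $\sigma$ of its middle point. Then $\|g^*-q_{s_*}\|=O(\sigma)$, so $\|g^*-g\|\le\theta\rho^2/4$. Let $\mu^*$ be the function $\mu_{g^*}$ formed with $\Gamma^*$. Lemma 4(i) gives $\mu^*(g)\ge-O(\sigma)$ and $\mu^*(q)\ge-O(\sigma)$, while $\mu^*(q_{s_*})\ge\theta^4-O(\sigma)$. By concavity,
$$\mu^*(q_s)\ge s(1-s)\theta^4-O(\sigma)\qquad(0\le s\le1). \tag{28}$$

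Our target is $\bar q=q_{1-\rho}$. By (26), $\|\bar q-p\|\le5\rho$, and $\bar q$ lies in the initial set $D$ of the run for $g$.

*Step VIII. The run for $g$ never removes $\bar q$.* In case (a), the inequality $\|Sx-p\|\le\|x-p\|$ gives
$$\langle x-Sx,x-\bar q\rangle\ge\tfrac12\|x-Sx\|^2-5\rho\ge\kappa^3.$$

Consider case (b), when it produces a cut. By (27), $e(g)\le\kappa$. By (15), every visited point $y'$, including the last, satisfies $e(y')\le10\kappa$. It also satisfies $\mu_g(y')\ge\rho^3/2$, so $\mu_g\ge\zeta$ within distance $11\rho^4$ of $y'$. Claim (A) for $(G,\Gamma)$ applies to all accurate values met while computing $\psi(y')$. Hence $y'$ is $\rho^4$-regular. Moreover, (14) and claim (B) with $h=\rho$ give
$$\mu^*\big((y')^\theta\big)\ge-O(\kappa),\qquad\text{where }(y')^\theta=g+(1-\theta)(y'-g). \tag{29}$$

Let $y=g+s(x-g)$ be the last visited point, so that $s>0$ and $e(y)>\kappa$. Put $v=q_{s(1-\rho)}$. Then $e(v)\le\zeta$ and $y-v=s(x-\bar q)$. We verify that Step V applies to $y$ and $v$. If $s\le\rho^4$, it applies with $I=1$.

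Suppose that $s>\rho^4$. Fix a partition with $\lambda_1=\rho^4$ and all later gaps in $[\ell/2,\ell]$. Let $y'$ be a visited point, let $\lambda\in[\rho^4,1]$, and put $\gamma=(1-\lambda)y'+\lambda v$. With $\chi=(\lambda-\theta)/(1-\theta)\in[(1-\rho^2)\lambda,\lambda]$, we have
$$\gamma=(1-\chi)(y')^\theta+\chi q_{s'},\qquad s'=\frac{\lambda s(1-\rho)}{\chi}\in\Big[\frac{\rho^4}2,\frac1{1+\rho}\Big].$$
By (28), (29), and concavity,
$$\mu^*(\gamma)\ge\rho^9\theta^4/8-O(\kappa)\ge\rho^{50}.$$
Since $\ell=\rho^{100}$, we have $\mu^*\ge\zeta$ within distance $11\ell$ of $\gamma$. By claim (A) for $(G^*,\Gamma^*)$, every point of $C$ within $\ell^2$ of $\gamma$ is $\ell$-simple. Thus $\gamma$ is $\ell$-regular provided that $e(\gamma)\le\eta$.

We prove this last bound for all the nodes $\gamma_i=(1-\lambda_i)y'+\lambda_iv$ by induction over the visited points $y'$. For $y'=g$ it follows from (27). If it holds for $y'$, then Step V applies to $y'$ and $v$. By (21) and (23), $e(\gamma_i)^2=O(\kappa/t)$, so $e(\gamma_i)\le\eta^2$. On passing to the next visited point, each node moves by at most $\kappa$. By (15), its new value of $e$ is at most $7\eta^2+2\kappa+\sigma\le\eta$. This closes the induction.

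In both cases, (23) gives
$$\kappa^2<c_1\big(s\langle\psi(y),x-\bar q\rangle+\kappa^5\big).$$
Since $0<s\le1$, we conclude that $\langle\psi(y),x-\bar q\rangle\ge\kappa^3$. So $\bar q$ stays in $D$.

By Step I, the run for $g$ must therefore end with a candidate $x$, and
$$\|x-u\|\le\|\bar q-u\|\le\|p-u\|+\varepsilon.$$
Since $p\in\Theta$ was arbitrary, the returned candidate satisfies the last inequality in (13). Every candidate, in any round, satisfies $\|x-Sx\|\le\varepsilon$ and $e(x)\le\kappa$. By (14) and Lemma 1(ii), $d_T(x)\le4\kappa+\omega\le\varepsilon$. This completes the proof. □

The nearest point of $\Theta$ to a given anchor need not be unique. We obtain a convergent sequence by moving the anchor and using Theorem 6.

**Theorem 8.** *Under the assumptions of Theorem 7, let $x_0\in C$ and*
$$u_n=\tfrac23x_0+\tfrac13x_n,\qquad x_{n+1}=\mathrm{Search}(u_n,2^{-n-1}),\qquad n\ge0. \tag{30}$$
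*Then $\{x_n\}$ converges strongly to a point of $\Theta$. For $n\ge1$,*
$$\max\{d(x_n,Tx_n),\ \|x_n-J_r^A(I-rB)x_n\|\}\le2^{-n},$$
*and $x_1,\dots,x_n$ are computed with at most $2^{nc^m}$ evaluations and projections, where $c$ is an absolute constant.*

*Proof.* The residual and cost bounds follow from Theorem 7 after enlarging $c$. By Lemma 1(iv) and the demiclosedness of $I-S$, all weak cluster points of $\{x_n\}$ lie in $\Theta$. By (13),
$$\|x_{n+1}-u_n\|^2\le\|p-u_n\|^2+o(1)\qquad\text{uniformly in }p\in\Theta. \tag{31}$$

*Step I. We have $d(x_n,\Theta)\to0$.* Let $b$ be the supremum of $\limsup_j\|x_{n_j}-v\|$ over all weakly convergent subsequences $x_{n_j}\rightharpoonup v$. Along a subsequence with $x_{n+1}\rightharpoonup v$ and $x_n\rightharpoonup v'$, (31) with $p=v$ gives
$$\|x_{n+1}-v\|^2\le2\langle x_{n+1}-v,u_n-v\rangle+o(1)=\tfrac23\langle x_{n+1}-v,x_n-v'\rangle+o(1).$$
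Hence $b^2\le\frac23b^2$, so $b=0$. Every subsequence therefore has a further subsequence converging strongly to a point of $\Theta$.

*Step II. Convergence.* By Theorem 6, $\Theta$ is a finite union of nonempty closed convex sets $\Theta_i$. Let $Z$ be the finite set of points $p_i=P_{\Theta_i}x_0$, and put $f_n=\|x_n-x_0\|^2$. Choose $i=i(n)$ with $d(x_n,\Theta_i)\to0$. The projection inequality gives
$$\|p_i-x_0\|^2+\|p_i-x_n\|^2\le f_n+o(1).$$
Expanding (31) by (4), with $p=p_i$, we obtain
$$2f_{n+1}+\|x_{n+1}-x_n\|^2+d(x_n,Z)^2\le2f_n+o(1). \tag{32}$$

Suppose that $\{f_n\}$ does not converge. Choose $s$ strictly between its lower and upper limits and different from all the numbers $\|p_i-x_0\|^2$. Then $f_n\le s<f_{n+1}$ for infinitely many $n$. Along these $n$, (32) gives $f_n\to s$ and $d(x_n,Z)\to0$, a contradiction.

So $\{f_n\}$ converges, and (32) gives $\|x_{n+1}-x_n\|\to0$ and $d(x_n,Z)\to0$. Since $Z$ is finite, $\{x_n\}$ converges to a point of $Z\subset\Theta$. □

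## 4. Examples and Complexity Analysis

*Example 1 (nonconvex constraints).* Let $C$ be a closed ball centered at $0$ in $\mathbb R^d$, let $\emptyset\ne\Sigma\subset\{-1,1\}^d$, and put
$$Tx=\{(s_1|x_1|,\dots,s_d|x_d|):s\in\Sigma\}.$$
Then $\mathscr H(Tx,Ty)\le\min\{d(x,Ty),d(y,Tx)\}$, so (2) holds. Here $\Theta$ consists of the solutions of (1) that lie in one of the prescribed orthants. The same inequality holds for $Tx=\{\|x\|e_1,\dots,\|x\|e_m\}$, where the $e_i$ are orthonormal. Its fixed point set is not a union of fewer than $m$ convex sets, so the number of pieces in Theorem 6 is sharp.

*Example 2 (scheme (3) needs Condition (I)).* Let $C=[-1,2]$, let $A$ be the normal cone operator of $C$, and let $Bx=\min\{x,0\}$ and $Tx=\{-1,2\}$. Then $\Theta=\{2\}$. Start (3) at $x_0=0$ and select the nearest point $-1$ of $T0$. Then $y_0<0$ and $D_1=[-1,y_0/2]$, so the only solution is removed at the first step. Thus Condition (I), which is used in the proof of [7, Theorem 3], must also be read as one of its hypotheses.

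*Example 3 (Theorem 6 fails for nonexpansive mappings).* On $\mathbb R$, let
$$Tx=\{x-1,x+1\}\cup\big(2\mathbb Z\cap[x-1,x+1]\big).$$
This mapping has at most three values. It is nonexpansive in the Hausdorff metric on each interval $[2j-1,2j+1]$, and hence on $\mathbb R$. However, $\mathrm{Fix}(T)=2\mathbb Z$.

*Example 4 (the cost must depend on $m$).* For $m\ge2$, let $C=\operatorname{conv}\{e_1,\dots,e_m\}\subset\mathbb R^m$ and $Tx=\{e_1,\dots,e_m\}$. Let $A$ be the normal cone operator of $C$, let $r=1$, and let
$$Bx=\sum_{i\ne j}\max\{x_i-\tfrac12,0\}\,e_i$$
for an unknown index $j$. Then $\Theta=\{e_j\}$, and a point with both residuals at most $1/10$ lies within $1/10$ of $e_j$. The sets $\{x\in C:x_i>1/2\}$ are disjoint, so each evaluation in $C$ tests at most one index. A deterministic method therefore needs $m-1$ evaluations in the worst case.

Finally, recall that $T$ is *quasi-nonexpansive* if $\mathscr H(Tx,Tp)\le\|x-p\|$ for all $x\in C$ and $p\in\mathrm{Fix}(T)$. This property and demiclosedness are the only consequences of (2) used in [7]. They do not suffice for Theorem 7.

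**Proposition 9.** *Let $C=[-1,1]^d$. Consider the quasi-nonexpansive mappings on $C$ that have at most three values, have a unique fixed point, and satisfy the conclusion of Lemma 1(iv). A deterministic method that finds $x$ with $d(x,Tx)<1/(96d^2)$ for every such $T$ needs at least $2^d-1$ evaluations in the worst case.*

*Proof.* Put $a=1/(48d)$. For $x\in C$, choose signs $s_i$ with $s_ix_i=|x_i|$. Let $j$ be the least index with $\sum_{i\le j}(1-|x_i|)>1/2$, and let $j=d+1$ if there is none. If $j\le d$, define
$$y^\pm=(1-a)x+a\,(s_1,\dots,s_{j-1},\pm1,x_{j+1},\dots,x_d).$$
If $j\ge2$, define $y^0$ by multiplying the first $j-1$ coordinates of $x$ by $1-a/d$. Let $T_0x$ be the set of the points so defined. Each $y\in T_0x$ satisfies $\|y-x\|\ge1/(96d^2)$ and $\|y-x\|_1\le3a$.

For each vertex $p$, let $C_p=\{x\in C:\|x-p\|_1\le1/2\}$. These $2^d$ sets are disjoint. Put $T_px=\{p,\ x-p/(2d)\}$ on $C_p$ and $T_p=T_0$ elsewhere. Then $\mathrm{Fix}(T_p)=\{p\}$, and $d(x_n,T_px_n)\to0$ forces $x_n\to p$. Also $T_pp=\{p,p'\}$, where $p'=(1-1/(2d))p$.

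The quasi-nonexpansive inequality is clear on $C_p$. For $x\notin C_p$ and $y\in T_0x$,
$$\|y-p'\|^2\le\|x-p'\|^2+12a\le\|x-p\|^2-\frac1{4d}+12a=\|x-p\|^2.$$
It remains to find $y\in T_0x$ with $\|y-p\|\le\|x-p\|$. If $p_i=s_i$ for all $i<j$, then $j\le d$ and one of $y^\pm$ works. Otherwise $\sum_{i<j}x_i(x_i-p_i)\ge1/2$, and so
$$\|y^0-p\|^2-\|x-p\|^2\le-a/d+a^2/d\le0.$$
Thus $T_p$ is quasi-nonexpansive.

Answer all queries according to $T_0$. If the method stops after fewer than $2^d-1$ queries, some $C_p$ contains neither a query nor the output. The method then fails on $T_p$. □

After rescaling $C$ to diameter $1$, Proposition 9 gives a lower bound of $2^{\Omega(\varepsilon^{-2/5})}$ evaluations for quasi-nonexpansive mappings with three values. Theorem 7 gives a polynomial bound for nonspreading mappings with the same number of values.

The exponent in Theorem 7 is far too large for computation, and we do not claim that it is optimal. We do not know whether the cost can be made polynomial in $m$ and $1/\varepsilon$ jointly, or whether Theorem 7 has an analogue for finite-valued nonexpansive mappings.
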